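# Collapse and Gaussian dynamics in sparse spherical $p$-spin models: a connectivity threshold at $(\log N)^{p-2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian cavity equations describe the relaxation of the spherical 2-spin model on random regular graphs of any fixed degree. We determine how far this description extends to $p\ge3$. We study Langevin dynamics at any fixed positive temperature, from a Gaussian initial condition, on random $K$-regular $p$-partite hypergraphs with $N$ vertices and independent symmetric couplings $\pm K^{-1/2}$. The degree is at most a fixed power of $\log N$. If $K\le(\log N)^{p-2-\varepsilon}$, the system collapses onto $N^{o(1)}$ sites at a time asymptotic to $\frac{\sqrt K}{p-2}\big(\frac{p}{2\log N}\big)^{(p-2)/2}$, which tends to zero. No closure with an $N$-independent continuous solution can then be correct on any initial time interval. If $K\ge(\log N)^{p-2+\varepsilon}$, no collapse occurs in bounded time, and the correlation function and energy converge to the solution of the Cugliandolo–Kurchan equations. The exponent $p-2$ is therefore sharp. The required connectivity is far below the value $N^{p-2}$ needed to keep the ground-state energy extensive.

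## 1 Introduction

Cavity methods replace stochastic dynamics on a sparse network by a self-consistent problem on a tree [1,2]. For local Lipschitz interactions this is justified at fixed times [3]. Tarabolo and Dall'Asta [1] introduced a tractable version, the Gaussian Expansion Cavity Method, whose messages are means, responses and correlations. It also handles a global constraint, and it solves the spherical 2-spin model on random regular graphs. Those authors proposed sparse $p$-spin models with $p\ge3$ as a next application.

On fully connected networks, spherical $p$-spin dynamics obeys the equations of Crisanti, Horner and Sommers [4] and Cugliandolo and Kurchan [5]. They were proved for Gaussian couplings in [6–8] and extended to non-reciprocal couplings in [9]. Universality in the law of the couplings is known for dense pairwise dynamics [10–12] and for the free energy of dense spherical $p$-spin models [13]. None of these results covers sparse spherical dynamics with $p\ge3$.

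A static obstruction is known. Semerjian, Cugliandolo and Montanari [14] remarked that the dilute spherical model with $p\ge3$ is pathological, because the constraint can be met by a few very large spins. The same effect appears as power condensation in laser models [15,16]. A single edge can carry energy $-(N/p)^{p/2}/\sqrt K$, which is superextensive whenever $K\ll N^{p-2}$. This does not tell us whether a quench reaches such states in bounded time.

The present work answers that question for random regular $p$-partite hypergraphs with bimodal couplings and at most polylogarithmic degree, at positive temperature and from a Gaussian start.

- For $K\le(\log N)^{p-2-\varepsilon}$, including every fixed $K$, the system collapses in vanishing time. We find that time with its leading constant (Theorem 1).
- For $K\ge(\log N)^{p-2+\varepsilon}$, the large-connectivity Gaussian equations give the exact limiting correlation and energy at all bounded times (Theorem 2).

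Several tools are borrowed. The blow-up estimate is a form of Levine's concavity argument [17]. Girsanov's theorem is used to decouple disorder from trajectories, as in [10,18]. The Hessian bound adapts the Kahn–Szemerédi decomposition [19,20], here made uniform over unbounded spin configurations. Lipschitz extension and Gaussian concentration are used as in [6,8], and time discretization as in [21].

Section 2 defines the model and collects the estimates. Section 3 states and proves the theorems. Three lemmas are proved in the Supplemental Material.

### 1.1 Notation

We fix $p\ge3$, a temperature $D>0$, a horizon $T>0$ and $\varepsilon\in(0,1)$. We write $L=\log N$ and always assume $2\le K\le L^{O(1)}$. The Euclidean norm is $|\cdot|$. The notation $a\lesssim b$ means $a=O(b)$, and $c,c_1,\dots$ are positive constants independent of $N$. "W.h.p." means with probability tending to one over all the randomness.

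For an edge $e$ we write $x_e=\prod_{i\in e}x_i$. For a vertex set $A$, $x_A$ is the restriction of $x$ to $A$. The list $\partial i$ contains the $(p-1)K$ neighbours of $i$, with multiplicity. Cycles are those of the factor graph.

## 2 Methods

### 2.1 Langevin dynamics on random regular hypergraphs

Split $N=pn$ vertices into $p$ classes of size $n$. A *transversal* contains one vertex of each class, and a *layer* is a partition of the vertices into transversals. The hypergraph $G$ is the union of $K$ independent uniform layers, whose members are called edges. With independent uniform signs $J_e$, set
$$U(x)=\sum_eJ_ex_e,\qquad H=-K^{-1/2}U,\qquad F=-\nabla H.$$
The initial condition is an independent standard Gaussian vector, and
$$dx=f(x)\,dt+\sqrt{2D}\,dB,\qquad f(x)=F(x)-\lambda(x)x,\qquad \lambda(x)=\frac{DN+x\cdot F(x)}{\max(|x|^2,N/2)}.\tag{1}$$
As in [1], the multiplier cancels the drift of $|x|^2$. Whatever the force $F$, we have $d|x|^2=2\sqrt{2D}\,x\cdot dB$ while $|x|^2\ge N/2$. Hence there is no explosion, and w.h.p.
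$$\sup_{t\le T}\big||x(t)|^2/N-1\big|\le N^{-1/3}.\tag{2}$$
The empirical correlation is $C_N(t,t')=x(t)\cdot x(t')/N$.

Since $n!/(n-k)!\ge(n/e)^k$, any $k$ distinct pairs (transversal, layer) satisfy
$$\mathbb P(\text{all are edges})\le q^k,\qquad q=(e/n)^{p-1}.\tag{3}$$

**Lemma 1.** *Let $\ell=L/\log^2L$.*

*(a) W.h.p. every connected family of at most $\ell$ edges has at most one cycle, and only $N^{o(1)}$ such families have one.*

*(b) For an acyclic family, $|\sum_eJ_ez_e|\le p^{-p/2}|z|^p$. For a family with one cycle, twice this bound holds.*

*Proof.* (a) A connected family with $k$ edges and $r$ independent cycles has $(p-1)k+1-r$ vertices. For $r\le p$ there are $e^{O(k)}$ shapes, so by (3) the expected number of copies is at most $(c_1K)^kN^{1-r}=N^{1-r+o(1)}$. Any connected family with $r\ge2$ contains one with $2\le r\le p$. Now apply Markov's inequality.

(b) It suffices to treat a tree. Root it at a vertex of maximal modulus $a$. Removing from each edge its vertex nearest the root leaves disjoint sets. The arithmetic–geometric mean inequality and $(p-1)/2\ge1$ give
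$$\sum_e|z_e|\le a\Big(\frac{|z|^2-a^2}{p-1}\Big)^{(p-1)/2}\le p^{-p/2}|z|^p.$$
A single cycle is destroyed by deleting one edge. ∎

From now on $G$ satisfies (a). In particular, two vertices share at most two edges.

### 2.2 Gaussian cavity equations at large connectivity

For $t\ge t'$, the limiting equations are
$$\begin{aligned}
\partial_tR(t,t')&=-\mu(t)R(t,t')+(p-1)\int_{t'}^tC(t,u)^{p-2}R(t,u)R(u,t')\,du,\\
\partial_tC(t,t')&=-\mu(t)C(t,t')+(p-1)\int_0^tC(t,u)^{p-2}R(t,u)C(u,t')\,du+\int_0^{t'}C(t,u)^{p-1}R(t',u)\,du,\\
\mu(t)&=D+p\int_0^tC(t,u)^{p-1}R(t,u)\,du,
\end{aligned}\tag{4}$$
with $C$ symmetric and $C(t,t)=R(t,t)=1$. They have a unique continuous solution on every bounded interval [7].

We measure the local size of a configuration by the norm
$$\|x\|_*=\max_i|x|_{\partial i},\qquad |x|_S=\Big(\frac1K\sum_{j\in S}|x_j|^m\Big)^{1/m},\qquad m=2(p-2)+\varepsilon.$$

**Lemma 2** (proved in S1). *W.h.p., $\|\nabla^2H(x)\|_{\rm op}\lesssim\|x\|_*^{p-2}$ simultaneously for all $x\in\mathbb R^N$.*

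Consider the Euler scheme with step $\Delta$ and the prescribed multiplier $\mu_k=\mu(k\Delta)$:
$$y^{k+1}=y^k+\Delta\big(F(y^k)-\mu_ky^k\big)+w^k,\qquad y^0=x(0).\tag{5}$$
Here $w^k$ is the increment of $\sqrt{2D}B$ over step $k$. Let $\gamma_m$ be the $m$-th absolute moment of a standard Gaussian. The symbol $o_\Delta(1)$ denotes an error that vanishes when $N\to\infty$ and then $\Delta\to0$.

**Lemma 3.** *Let $K\ge L$ and let $\Delta$ be small. W.h.p., for all $k,l\le T/\Delta$,*
$$\frac{y^k\cdot y^l}N=C(k\Delta,l\Delta)+o_\Delta(1),\quad \frac{y^k\cdot F(y^k)}N=\mu_k-D+o_\Delta(1),\quad \frac1N\sum_i|y_i^k|^m=\gamma_m+o_\Delta(1).$$
*There are also vectors $\bar y^k$ with $\|\bar y^k\|_*\le\Lambda_0$ and $|\bar y^k-y^k|+|F(\bar y^k)-F(y^k)|=o(\sqrt N)$. The constant $\Lambda_0$ depends only on $p$ and $m$.*

*Proof.* First run (5) on a tree whose root $o$ has $K$ or $K-1$ edges and whose other vertices have $K$. Define a Gaussian process recursively by
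$$Y^{k+1}=Y^k+\Delta(\Phi^k-\mu_kY^k)+w^k_o,\qquad \Phi^k=\Gamma^k+(p-1)\Delta\sum_{l<k}C_{kl}^{p-2}R_{kl}Y^l.$$
Here $Y^0=x_o(0)$, $C_{kl}=\mathbb EY^kY^l$ and $R_{kl}=\partial Y^k/\partial w_o^l$. The process $\Gamma$ is an independent centred Gaussian with covariance $C_{kl}^{p-1}$.

Add a field $\theta^l$ to $w_o^l$. Then $y_o^k$ is a polynomial in $\theta$ of bounded degree. We show by induction on $k$ that its coefficients have all moments bounded, and converge jointly in law, as $K\to\infty$, to those of $Y^k+\sum_lR_{kl}\theta^l$.

For $j\in e\setminus o$ with $e\ni o$, let $\hat y_j$ be the corresponding polynomial for the subtree below $j$. These polynomials are independent and identically distributed. The true $y_j^k$ is $\hat y_j^k$ evaluated at the fields $\Delta K^{-1/2}J_e\,y^l_{e\setminus j}$, $l<k$. Substituting recursively gives
$$F_o(y^k)=\frac1{\sqrt K}\sum_{e\ni o}J_e\,\hat y^k_{e\setminus o}+\Delta\sum_{l<k}y_o^l\,\frac1K\sum_{e\ni o}\sum_{j\in e\setminus o}\frac{\partial\hat y_j^k}{\partial\theta^l}\prod_{j'\in e\setminus\{o,j\}}\hat y_{j'}^k\hat y_{j'}^l+O(K^{-1/2}),$$
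with the hatted terms evaluated at zero field. Each edge contributes to the remainder $K^{-3/2}$ times a polynomial of bounded degree in variables with bounded moments. The error bound therefore holds in every moment, coefficient by coefficient.

The first sum has bounded moments and is independent of $x_o(0)$ and $w_o$. By the central limit theorem it converges to $\Gamma^k$, jointly with its earlier values. The average in the second term converges to $(p-1)R_{kl}C_{kl}^{p-2}$. This completes the induction. The same expansion gives, in every moment,
$$|y^k|_{\partial o}^m=(p-1)\,\mathbb E|\hat y^k|^m+O(K^{-1/2}).\tag{6}$$

Next let $\Delta\to0$. For $l\le k$,
$$\begin{aligned}
C_{k+1,l}&=C_{kl}+\Delta(\mathbb E\Phi^kY^l-\mu_kC_{kl}),\\
\mathbb E\Phi^kY^l&=\Delta\sum_{u<l}C_{ku}^{p-1}R_{lu}+(p-1)\Delta\sum_{u<k}C_{ku}^{p-2}R_{ku}C_{ul},\\
C_{k+1,k+1}&=C_{kk}+2\Delta(\mathbb E\Phi^kY^k-\mu_kC_{kk}+D)+O(\Delta^2).
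\end{aligned}$$
The last error is uniform while the earlier $C$ and $R$ stay bounded. Differentiating the recursion for $Y$ gives the Euler scheme for the first line of (4), with $R_{l+1,l}=1$. The solution of (4) satisfies all these recursions with local error $\Delta\,o_\Delta(1)$; on the diagonal this is the equation for $\mu$. The discrete Gronwall inequality gives $C_{kl}=C(k\Delta,l\Delta)+o_\Delta(1)$ and $\mathbb E\Phi^kY^k=\mu_k-D+o_\Delta(1)$.

On $G$, each quantity at $i$ depends on a ball of bounded radius and has moments at most $K^{O(1)}$. All but $N^{o(1)}$ of these balls are trees, and disjoint balls give independent variables. Chebyshev's inequality proves the three limits.

Finally take $\Lambda_0^m=2p\gamma_m$, and call $i$ bad if $|y^k|_{\partial i}>\Lambda_0$ for some $k$. By (6), the expected fraction of bad vertices is smaller than every power of $1/K$. Define $\bar y^k$ by setting to zero all neighbours of bad vertices. Cauchy–Schwarz gives the stated errors. ∎

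### 2.3 Growth of localized fluctuations

In this subsection $K\le L^{p-2-\varepsilon}$. Spins of size $\sqrt L$ evolve on the time scale
$$\tau=\sqrt K\,L^{-(p-2)/2}\le L^{-\varepsilon/2}.$$
In these units, an isolated edge with $p$ aligned spins of size $\sqrt{2/p}$ follows $\dot a=a^{p-1}$. It blows up at time
$$s_c=\frac{(p/2)^{(p-2)/2}}{p-2}.$$
The next lemma makes this calculation stable under forcing, uniformly in the dimension.

**Lemma 4** (proved in S2). *Let $V$ be a homogeneous polynomial of degree $p$ with $|V(y)|\le|y|^p$. On $[0,s_1]\subset[0,s_c+1]$, suppose*
$$\dot y=\nabla V(y)+\rho,\qquad |y(0)|\le2,\qquad \int_0^s|\rho|^2\le\kappa\Big(1+\int_0^s|y|^{2p-4}\Big).$$
*The following hold as $\kappa\to0$.*

*(a) Suppose $|V(y)|\le Q_0|y|^p$ and $|y(0)|\le w_0$, for constants satisfying $p(p-2)Q_0w_0^{p-2}s_0<1$. Then $|y|=O(1)$ up to time $\min(s_0,s_1)$.*

*(b) We have $\int_0^{s_1}|y|\lesssim\log(2+\max|y|)$, and $V(y(s))\ge c|y(s)|^p$ whenever $|y(s)|\ge4$.*

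*(c) If $|y(0)|^2=2+o(1)$ and $V(y(0))\ge(p^{-p/2}-o(1))|y(0)|^p$, then $s_1\le s_c+o(1)$.*

The force from the surrounding spins is a sum of $K$ terms of size about $K^{-1/2}$, so we need cancellation. Set
$$\eta=\varepsilon/(20p),\qquad b=L^{2\eta},\qquad \bar t=2^p(s_c+1)\tau.$$
A vertex is *large* at time $t$ if $\max_{t'\le t}|x_i(t')|\ge b$, and *small* otherwise.

**Lemma 5** (proved in S3). *Fix $G$, a vertex set $A$, a family $\mathcal E$ of edges meeting $A$, and $\nu\in\{0,1\}$. Let $\phi(t)\in\mathbb R^N$ be the part of $F(x(t))$ produced by edges of $\mathcal E$ with at most $\nu$ large vertices. Write $\phi=\phi'+\phi''$, where $\phi'$ collects the monomials with no large factor. For large $N$ and every $u\ge|A|$,*
$$\mathbb P\Big(\exists\,t\le\bar t:\ \int_0^t|\phi'|^2\ge u,\ \int_0^t|\phi''|^2\le u\Big)\le\exp(-L^{\varepsilon/4}u).$$

## 3 Results

### 3.1 Collapse below the threshold

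**Theorem 1.** *In the model of Section 2.1, let $K\le(\log N)^{p-2-\varepsilon}$ and*
$$t_c=\frac{\sqrt K}{p-2}\Big(\frac p{2\log N}\Big)^{(p-2)/2}.$$
*For every $\delta\in(0,1)$, the following hold w.h.p.*

*(a) For all $t\le(1-\delta)t_c$, we have $|x(t)-x(0)|^2\le\delta N$ and $\max_i|x_i(t)|\lesssim\sqrt{\log N}$.*

*(b) For all $t\in[(1+\delta)t_c,T]$, we have $H(x(t))\le-N^{p/2-\delta}$ and $|C_N(t,0)|\le\delta$. Some set of at most $N^\delta$ sites carries all but $\delta N$ of $|x(t)|^2$.*

Thus $C_N(0,0)\to1$, while $C_N(t,0)\to0$ for every fixed $t>0$. This excludes every $N$-independent closure with a continuous solution, whether Gaussian or of higher order.

*Proof.* **Step 1: rescaling and typical events.** Put
$$g=\exp\int_0^t\lambda,\qquad Z=gx/\sqrt L,\qquad ds=g^{2-p}\,dt/\tau.$$
By homogeneity,
$$dZ=\nabla U(Z)\,ds+d\xi,\qquad d\xi=\sqrt{2D/L}\,g\,dB.$$
By (2), $g^2=(1+o(1))L|Z|^2/N$. Stop at $\bar s$, the first time that $s=s_c+1$ or $g\notin(1/2,2)$. This occurs before $t=\bar t$.

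Let $h_i$ be the part of $F_i$ due to edges with no large vertex, and set
$$\zeta_i=\sqrt L\sup_{s\le\bar s}|\xi_i|+2\int_0^{\bar t}|h_i|\,dt.$$
Call $i$ a *seed* if $|x_i(0)|+\zeta_i>L^\eta$.

There are $N^{1+o(1)}$ connected vertex sets $A$ of size at most $p\ell$. W.h.p. the following hold, the first three for all such sets.

- **(E1)** $|x_A(0)|^2\le(2+o(1))L$. The bound is $o(L)$ if $A$ is the vertex set of a connected family of at most $\ell$ edges with a cycle. For fixed $\delta'>0$, at most $N^{\delta'+o(1)}$ sets have $|x_A(0)|^2\ge2(1-\delta')L$.
- **(E2)** $\sum_{i\in A}\zeta_i^2\lesssim\tau L$.
- **(E3)** Take $\nu=1$, and let $\mathcal E$ be the *boundary edges* of $A$, which meet $A$ without being contained in it. Then $\int_0^t|\phi|^2\lesssim L+\int_0^t|\phi''|^2$ for $t\le\bar t$.
- **(E4)** There are at most $Ne^{-L^\eta}$ seeds, and $\sum_i\zeta_i^2=o(N)$.
- **(E5)** Some edge has $J_ex_e(0)>0$ and $x_i(0)^2\ge(2-o(1))L/p$ at each of its vertices.

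Property (E1) follows from chi-square tails and Lemma 1(a). Property (E5) follows by considering the $n$ disjoint edges of one layer.

The process $\sqrt L\,\xi$ is an $N$-dimensional Brownian motion run for time $O(\tau)$. Together with Lemma 5 for $\nu=0$ and $u=L$, and Cauchy–Schwarz in time, this gives (E2). With $A=\{i\}$ and $u\ge1$, the same argument shows that $\zeta_i/\sqrt\tau$ is uniformly sub-Gaussian, which gives (E4). For (E3), apply Lemma 5 with $u=2^jL$ for all $j\ge0$.

**Step 2: separating the seeds.** By (E1) and (E2), a connected set of at most $p\ell$ vertices contains $O(L^{1-2\eta})$ seeds. Let $r_1=L^{3\eta/2}$. Start with the sub-hypergraph consisting of the seeds and all cycles of at most $3r_1$ edges. An *ear* is a path of at most $3r_1$ edges that starts and ends in the current sub-hypergraph and otherwise lies outside it. Repeatedly add the edges of a shortest ear until none remains. Call the final components *cores*.

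Each addition merges at most $p$ components. It also lowers the number of components minus the number of independent cycles. A component with at most $\ell$ edges has at most one cycle, so it was built from no more ears than it has seeds. It therefore has $O(r_1L^{1-2\eta})=O(L^{1-\eta/2})$ edges. By induction, this bound holds throughout the construction.

No ear remains, and every short cycle lies in a core. Hence, within distance $r_1$ of the cores, the rest of $G$ consists of disjoint trees hanging from core vertices. In each edge of these trees, call the vertex nearest the core the *head*, and the others the *tails*. There are at most $2Ne^{-L^\eta}$ cores.

**Step 3: growth to an intermediate amplitude.** Let $a_1=\exp(L^{\eta/2})$. Let $s_1$ be the first time that $\max_i|Z_i|=a_1$, or $\bar s$ if that is earlier. For each core, let $A(s)$ be its union with the edges of its trees that have a large tail at time $s$. We claim that, for $s\le s_1$:

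> Every large vertex belongs to some $A(s)$, and is either a core vertex or a tail of an edge with a large head. Each $A(s)$ has $o(\ell)$ edges and lies within distance $O(L^\eta)$ of its core.

This holds at $s=0$. We use induction over the finitely many times at which vertices become large. Suppose the claim holds before time $s$, and put $A=A(s-)$.

The boundary edges of $A$ have small, disjoint tails. Thus $|\phi''|^2\le p\,b^{2p-4}|x_A|^2$ in (E3). Since $\tau b^{2p-4}\le1$, the rescaled force $r$ that they exert on $A$ satisfies
$$\int_0^{s'}|r|^2\lesssim\tau\Big(1+\int_0^{s'}|Z_A|^2\Big),\qquad s'\le s.$$
Let $U_A$ be the sum over the edges contained in $A$. Lemma 1(b) gives $|U_A(z)|\le|z|^p$, and polarization gives $\|\nabla^2U_A(z)\|_{\rm op}\lesssim|z|^{p-2}$. By (E2), $|\xi_A|^2\lesssim\tau$. Therefore $y=Z_A-\xi_A$ satisfies Lemma 4 with $V=U_A$ and $\kappa=O(\tau)$. Part (b) yields
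$$\int_0^s|Z_A|\lesssim L^{\eta/2}.\tag{7}$$

Put $\beta=b/\sqrt L$. A small vertex has $|Z_j|\le2\beta$, and becoming large requires $|Z_j|\ge\beta/2$. A non-seed with no large neighbour has $|Z_j|\le L^{-\eta}\beta$, so it cannot become large.

Now suppose a tree edge with head $i$ acquires its first large tail at time $s$. Before that time, the other edges at its tails contain no large vertex. The largest modulus $M$ among its tails therefore obeys
$$M(s')\le L^{-\eta}\beta+(2\beta)^{p-3}\int_0^{s'}\mathbf 1_{\{i\text{ large}\}}|Z_i|\,M.$$
By Gronwall's inequality, $i$ was already large and
$$I_i:=(2\beta)^{p-3}\int_0^s|Z_i|\ge1.$$
On the other hand, (7) and Minkowski's inequality give $\sum_{i\in A}I_i^2\lesssim\beta^{2p-6}L^\eta$. For $p\ge4$, no edge is ever added. For $p=3$, the added edges have $O(L^\eta)$ heads in total. They number $O(KL^\eta)=o(\ell)$ and reach depth $O(L^\eta)$. The claim follows.

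The vertices in or adjacent to the sets $A(s_1)$ number at most $Ne^{-L^\eta}L^{O(1)}$, and have $|Z_i|\le a_1$. Every other coordinate moves by at most $\zeta_i/\sqrt L$. By (E4), uniformly on $[0,s_1]$,
$$L|Z(s)-Z(0)|^2=o(N),\qquad g=1+o(1),\qquad t=(1+o(1))\tau s.\tag{8}$$

Apply Lemma 4 to each $A=A(s_1)$. If $A$ has a cycle, then $|y(0)|=o(1)$, and part (a) keeps $y$ bounded throughout. Otherwise part (a) applies with $Q_0=p^{-p/2}$ and $w_0$ arbitrarily close to $\sqrt2$. It keeps $y$ bounded up to any fixed time below $s_c$. For the core containing the edge in (E5), property (E1) forces the remaining initial coordinates of $y$ to have norm $o(1)$, so part (c) applies. Hence
$$s_1=s_c+o(1),\qquad \max_i|Z_i(s_1)|=a_1.$$
Since $t_c=\tau s_c$, part (a) of the theorem follows.

**Step 4: growth to macroscopic size.** Call $A=A(s_1)$ *hot* if $|Z_A(s_1)|\ge a_1^{1/4}$. By Lemma 4(a), a hot set has $|x_A(0)|^2\ge(2-o(1))L$. By (E1), there are $N^{o(1)}$ hot sets.

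Put $r_2=\lceil\log^2L\rceil$, and let $A^+$ be the $r_2$-neighbourhood of a hot set. These neighbourhoods are disjoint and have size at most $\Theta$, where $\Theta$ denotes a quantity $e^{O(\log^3L)}=a_1^{o(1)}$. Call a vertex *far* if its distance from every hot set is at least $r_2$.

Let $s_2$ be the earliest of three times:

1. the time $\bar s$;
2. the time $s_1+a_1^{-9/10}$;
3. the first time a far coordinate of $Z$ has moved by $1$ since $s_1$.

Since $s_1$ is a stopping time, w.h.p. $|\xi_i(s)-\xi_i(s_1)|\le a_1^{-1/3}$ for all $i$ and all $s\in[s_1,s_2]$.

For a hot set, now put $y=(Z-\xi+\xi(s_1))_{A^+}$, $w=|y|$ and $Q=U_{A^+}(y)/w^p$. The coordinates on the boundary edges of $A^+$ are at most $2$ in modulus. Crude bounds therefore give
$$\dot y=\nabla U_{A^+}(y)+\rho,\qquad |\rho|\le\Theta(1+w)^{p-2}.$$
At time $s_1$, enlarging $A$ changes $y$ by at most $\Theta$, so Lemma 4(b) gives $Q(s_1)\ge c$. By (S2) below,
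$$\dot w\ge pQw^{p-1}-\Theta w^{p-2},\qquad \dot Q\ge-\Theta w^{p-4}.$$
While $Q\ge c/2$, the norm $w$ increases and $dQ/dw\ge-\Theta w^{-3}$. The total loss in $Q$ is thus $o(1)$. Consequently the maximum $a(s)$ of $w$ over hot sets satisfies
$$a(s_1)\ge a_1,\qquad a^{p-2}\,ds\lesssim d\log a.\tag{9}$$
This gives $s_2-s_1\lesssim1/a_1$ and excludes the second alternative.

To exclude the third, let $M_d$ be the maximum of $1$ and the $|Z_j|$ at distances between $d$ and $r_2+1$ from the hot sets. Then $M_0\le2a$. For $1\le d\le r_2$, the tree structure gives
$$M_d(s)\le2+\int_{s_1}^s\big(M_{d-1}^{p-2}+KM_d^{p-2}\big)M_d.$$
Use $v=\log a$ as the time variable. Let $v_0=\log a(s_1)$, and let $v_d$ be the first value of $v$ at which $M_d=e^{v/3}$. Up to $v_d$, (9) shows that
$$\int KM_d^{p-2}\,ds=o(1),\qquad \int M_{d-1}^{p-2}\,ds\le o(1)+c_1(v-v_{d-1})_+.$$
If $v_d$ is reached, Gronwall's inequality gives $v_d/3\le\log3+c_1(v_d-v_{d-1})$. Hence $v_d\ge(1+c)v_{d-1}$. But $v\le L$ because $g\le2$, so $v_{r_2-1}$ is never reached.

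Every neighbour of a far vertex therefore has modulus at most $a^{1/3}$. By (9), each far coordinate moves by at most
$$a_1^{-1/3}+K\int a^{(p-1)/3}\,ds\lesssim Ka_1^{-1/3}.$$
This excludes the third alternative. It also shows that the far coordinates contribute $(1+o(1))N/L$ to $|Z|^2$, so $g\ge1-o(1)$.

We conclude that $s_2=\bar s$ and that $g=2$ at that time. The sets $A^+$ then carry squared norm of order $N/L$, so one of them has $w^2\ge N^{1-o(1)}$. Each has $U_{A^+}(Z)\gtrsim w^p$, and all other edges contribute at most $N^{1+o(1)}$ in absolute value. At the corresponding stopping time $t_2=(1+o(1))t_c$,
$$P:=-H\ge N^{p/2-o(1)}.$$

**Step 5: persistence.** The polynomial $P$ is harmonic, and $x\cdot F=pP$. Let $F_\perp$ be the component of $F$ orthogonal to $x$. While $|x|^2\ge N/2$ and $P\ge2D$, Itô's formula shows that the drift of $1/P$ is
$$-\frac{|F_\perp|^2}{P^2}\Big(1-\frac{2D}P\Big)+\frac{pDN+2Dp^2}{|x|^2P}\le\frac{c_1}P.$$
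The maximal inequality for the stopped supermartingale $e^{-c_1t}/P$ gives $P(t)\ge P(t_2)/L$ on $[t_2,T]$, w.h.p. This proves the energy bound. It also gives $\lambda\ge N^{p/2-1-o(1)}$ there.

For $t\ge(1+\delta)t_c$, apply variation of constants to (1) on $[t-\delta t_c/2,t]$. The initial term is negligible. Since $\lambda\ge0$, integration by parts bounds each coordinate of the noise term by the oscillation of $\sqrt{2D}B_i$ on that interval. The noise term therefore has norm $o(\sqrt N)$, uniformly in $t$. Moreover,
$$\|F\|_1\lesssim\sqrt K\sum_i|x_i|^{p-1}\lesssim\sqrt K\,N^{(p-1)/2}.$$
Thus $x(t)$ is within $o(\sqrt N)$ of a vector $z$ with $\|z\|_1\le N^{1/2+o(1)}$. Deleting the $\lfloor N^\delta\rfloor$ largest entries of $z$ leaves norm $O(N^{-\delta/2}\|z\|_1)=o(\sqrt N)$. Finally, $|x(0)\cdot z|\lesssim\sqrt L\,\|z\|_1=o(N)$. This proves (b). ∎

### 3.2 Gaussian dynamics above the threshold

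**Theorem 2.** *In the model of Section 2.1, let $(\log N)^{p-2+\varepsilon}\le K\le(\log N)^{O(1)}$, and let $(C,R,\mu)$ solve (4). Then, in probability and uniformly in $t,t'\le T$,*
$$C_N(t,t')\to C(t,t'),\qquad \frac{H(x(t))}N\to-\frac{\mu(t)-D}p.$$
*Moreover, w.h.p. $\max_i\sup_{t\le T}|x_i(t)|\lesssim\sqrt{\log N}$.*

*Proof.* **Step 1: a Lipschitz dynamics.** Choose $\Lambda\ge\max(\Lambda_0,2)$ with $\Lambda^m\ge p(\gamma_m+2)+3$, and let
$$\mathcal K=\{x:\ \|x\|_*\le3\Lambda,\ N/2\le|x|^2\le2N\}.$$
By Lemma 2, $F$ is $O(1)$-Lipschitz on the convex set $\{\|x\|_*\le3\Lambda\}$. Hence $\lambda=O(1)$ on $\mathcal K$, and $f$ is $O(1)$-Lipschitz there.

Extend $f$ from $\mathcal K$ to $\mathbb R^N$ by Kirszbraun's theorem. Flipping all spins in an even number of classes preserves $H$ and $\mathcal K$. Averaging over this group makes the extension $\bar f$ equivariant. Let $\bar x$ solve (1) with drift $\bar f$, and let $\mathbb E_\bullet$ denote expectation over $(x(0),B)$ at fixed disorder.

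By symmetry, $\mathbb E_\bullet\bar x_i(t)=0$. By Gronwall's inequality, $\bar x(t)$ is an $O(1)$-Lipschitz function of $(x(0),B)$ in the Cameron–Martin norm. Gaussian concentration shows that all the $\bar x_i(t)$ are uniformly sub-Gaussian.

If a list $S$ contains each vertex $O(1)$ times, then $|\cdot|_S$ is $O(K^{-1/m})$-Lipschitz. Hence
$$|\bar x(t)|_S\le\big(\mathbb E_\bullet|\bar x(t)|_S^m\big)^{1/m}+\tfrac12\tag{10}$$
except with probability $e^{-cK^{2/m}}$. The assumption on $K$ gives $K^{2/m}\ge L^{1+c}$, so this probability is smaller than every power of $1/N$.

We apply these bounds on a time grid of mesh $T/N^2$. Between grid points, $\bar x$ moves by $o(1)$ in Euclidean norm, both w.h.p. and in every moment. In particular, w.h.p. $\max_{i,t}|\bar x_i(t)|\lesssim\sqrt L$.

**Step 2: its limit.** In Lemma 3, $\bar y^k\in\mathcal K$ and $\lambda(\bar y^k)=\mu_k+o_\Delta(1)$. Thus
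$$|\bar f(y^k)-F(y^k)+\mu_ky^k|=o_\Delta(1)\sqrt N.$$
Gronwall's inequality gives, w.h.p.,
$$\sup_{t\le T}|\bar x(t)-y^{\lfloor t/\Delta\rfloor}|=o_\Delta(1)\sqrt N.\tag{11}$$
Since $H=-x\cdot F/p$, the theorem follows from Lemma 3 once we show that $\bar x=x\in\mathcal K$ on $[0,T]$.

Let $\Psi(z)=\min(|z|^m,c_2)$. By the sub-Gaussian bound, we can choose $c_2$ so that $\mathbb E_\bullet|\bar x_j(t)|^m\le\mathbb E_\bullet\Psi(\bar x_j(t))+1$ for all $j,t$. Since $\Psi$ is bounded and Lipschitz, (11) gives, w.h.p. over the disorder,
$$\sup_{t\le T}\frac1N\sum_j\mathbb E_\bullet\Psi(\bar x_j(t))\le\gamma_m+1.\tag{12}$$

**Step 3: reduction to a local moment bound.** Define
$$\mathcal M(t)=\max_i\mathbb E_\bullet|\bar x(t)|_{\partial i}^m,$$
so that $\mathcal M(0)=(p-1)\gamma_m$. Let $t_*$ be the last grid time such that $\mathcal M\le\Lambda^m$ at all grid times up to it. By (10) and (2), with conditional probability $1-o(1)$ we have $\bar x=x$ and $\|x\|_*\le2\Lambda$ on $[0,t_*]$.

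Over the next grid step, $\mathcal M$ changes by $o(1)$. To obtain $t_*=T$, it therefore suffices to prove
$$\mathcal M(t_*)\le p(\gamma_m+2)+o(1).\tag{13}$$
We do this by showing that every neighbourhood behaves like a random sample of the whole system.

**Step 4: resampling a neighbourhood.** Fix $i$, and choose independent uniform vertices $j_1,\dots,j_K$ in its class. Obtain $G^i$ by exchanging $i$ and $j_l$ in layer $l$, with edges keeping their signs. For every choice of the $j_l$, the signed hypergraph $G^i$ has the original law. It is therefore independent of them.

The neighbours of $i$ in layer $l$ of $G$ are the neighbours of $j_l$ in layer $l$ of $G^i$. Given $G^i$, these $K$ groups are independent, and each member is uniform in its class.

Let $x'$ solve (1) on $G^i$ with the edges at $i$ deleted, using the same $x(0)$ and $B$. The numbers $\psi_j(t)=\mathbb E_\bullet\Psi(x'_j(t))\in[0,c_2]$ depend only on $G^i$. By Hoeffding's inequality,
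$$\frac1K\sum_{j\in\partial i}\psi_j(t)\le\frac pN\sum_j\psi_j(t)+1\tag{14}$$
except with probability $e^{-cK}$. Here $\partial i$ refers to $G$.

Let $S$ list the vertices other than $i$ in the layer-$l$ edges of $G$ through $i$ and $j_l$, for $l\le K$. Each edge through a $j_l$ meets $\partial i$ or an earlier such edge with probability $O(K/N)$. Except with probability $N^{-2}$, at most two do so, and then $S$ has bounded multiplicities.

Since $K\ge L^{1+\varepsilon}$, a union bound gives the following w.h.p. over the disorder. For every $i$, the $j_l$ can be chosen so that $S$ has bounded multiplicities and (14) holds at all grid times. Fix such a choice.

We claim that, with conditional probability $1-o(1)$ uniformly in $i$,
$$d(t):=|x'(t)-x(t)|\lesssim\sqrt L\qquad(t\le t_*).\tag{15}$$
By Step 1 we may assume $\max_j|x_j|\lesssim\sqrt L$ and $|x|_S=O(1)$. We may also assume (2) for both processes. Stop if $d$ reaches $K^{1/m}/2$. Until then, $x'\in\mathcal K$ and $|x'|_S=O(1)$.

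Let $F'$ be the modified force. Away from coordinate $i$, the difference $F'(x')-F(x')$ has $O(1)$ terms per vertex of $S$. Each is $K^{-1/2}$ times a product of $p-1$ spins. Bound one factor by $\max_j|x'_j|$, choosing $x'_i$ when it occurs. Since $m\ge2(p-2)$, the remaining factors are controlled by $|x'|_S$. This gives
$$\big|(F'(x')-F(x'))_{\{j\ne i\}}\big|\lesssim\max_j|x'_j|\lesssim\sqrt L+d.$$
The $i$-th component of the difference is $L^{O(1)}$, so the two multipliers at $x'$ differ by $L^{O(1)}/N$. The isolated spin $x'_i$ thus has a bounded multiplier, and we may assume $|x'_i|\lesssim\sqrt L$.

Using the Lipschitz bound for $f$ on the other coordinates,
$$d(t)\lesssim\sqrt L+\int_0^t(\sqrt L+d).$$
Gronwall's inequality proves (15). The stopping level is never reached, because $\sqrt L=o(K^{1/m})$.

By (15), replacing $x'$ by $\bar x$ changes each side of (14) by $o(1)$ at time $t_*$. Combining this with (12) and the choice of $c_2$,
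$$\mathbb E_\bullet|\bar x(t_*)|_{\partial i}^m\le(p-1)+p(\gamma_m+1)+1+o(1).$$
This is (13). ∎

## 4 Conclusions

In the ensemble studied here, the fixed-connectivity solution of the spherical 2-spin model has no counterpart for $p\ge3$. Rare fluctuations of the initial condition blow up in vanishing time and drain the other sites through the global multiplier. Higher orders of a local expansion cannot repair this.

The condition $t_c\asymp1$ gives $K\asymp(\log N)^{p-2}$. Theorem 2 shows that this exponent is also sufficient for the Gaussian equations, although condensed states still have far lower energy.

The window $K=(\log N)^{p-2+o(1)}$, zero temperature and unbounded couplings are not covered. The $p$-partite structure gives the exact centring of the spins used in Theorem 2. The obstruction concerns the spherical constraint, and says nothing against cavity closures for spins confined by a sufficiently strong local potential.

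# Supplemental Material

## S1 Uniform Hessian bound

We prove Lemma 2. By homogeneity, take $\|x\|_*=1$. It suffices to treat one ordered pair of classes and show, for all unit vectors $u,v$, that
$$\sum_eJ_e\,u_{e_1}v_{e_2}x_{e_3}\cdots x_{e_p}\lesssim\sqrt K,$$
where $e_j$ is the vertex of $e$ in class $j$.

Order the coordinates of $u$ by decreasing modulus, and split them into blocks of sizes $\alpha N=1,2,4,\dots$, the last possibly incomplete. On block $\alpha$ we have $|u_i|\le a_\alpha/\sqrt{\alpha N}$, where $\sum a_\alpha^2\le3$. Round each $a_\alpha$ up to a multiple of $1/L$, so that $\sum a_\alpha^2\le4$. Define $\alpha'$ and $a'_{\alpha'}$ from $v$ in the same way.

Give vertex $j$ the level $\max(0,\lceil\log_2|x_j|\rceil)$. For level $k$, write $\delta=2^{-mk}$. There are $O(\delta N)$ vertices of that level, and $O(\delta K)$ in any $\partial i$. Only $O(\log K)$ levels occur.

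A transversal has type $(\alpha,\alpha',k)$ according to its two blocks and the highest level among its other vertices. Put
$$\theta=\frac{p-2}m<\frac12,\qquad X=\sqrt{K\alpha\alpha'},\qquad h(z)=z\log(e/z).$$
Its term has modulus at most
$$\frac{\sqrt K}N\,a_\alpha a'_{\alpha'}\,\frac{\delta^{-\theta}}X.\tag{S1}$$
Call the type *light* if $X\ge\delta^{-\theta}$, and *heavy* otherwise.

**Light types.** Since $\sum_\alpha h(\alpha)$ and $\sum_kh(2^{-mk})$ are bounded, there are $e^{O(N)}$ choices of blocks, levels and rounded coefficients. Once these are fixed, the light sum is multilinear in the coordinates. Its maximum over the resulting box is attained at one of at most $2^N$ corners.

Fix a corner, and let $z_e$ be the term of a light transversal without its coupling. Then $|z_e|\le4\sqrt K/N$. Since $m>2$, the sum of $z_e^2$ over all light transversals is $O(N^{p-2})$. Averaging over the signs, expanding the product and using (3),
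$$\mathbb E\exp\Big(\frac N{\sqrt K}\sum_{e\in G\text{ light}}J_ez_e\Big)\le\exp\Big(qK\sum_{e\text{ light}}\Big(\cosh\frac{Nz_e}{\sqrt K}-1\Big)\Big)=e^{O(N)}.$$
Markov's inequality and a union bound show that, w.h.p., all light sums are $O(\sqrt K)$.

**Heavy types.** By symmetry take $\alpha\le\alpha'$, and put $Y=\sqrt{K\alpha/\alpha'}$. Let $N\pi$ be the number of edges of a given type. The bound on neighbourhoods gives $\pi\lesssim\delta K\alpha$. We claim that w.h.p., uniformly over all choices,
$$\pi\lesssim X^2\delta+h(\delta)+\alpha'(1+\log_+Y),\qquad \pi\lesssim X^2+\alpha'(1+\log_+Y).$$

For the first bound, fix the two blocks and the level set. By (3), the probability that at least $r$ edges meet all three in the prescribed positions is at most $(e\bar r/r)^r$, where $\bar r\lesssim NX^2\delta$. Take $r$ to be $c_3N$ times the claimed right side, rounded up, with $c_3$ large. Then
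$$\frac r{e\bar r}\ge\max\Big(e,\frac1{K\alpha}\Big),\qquad \log\frac1{\alpha'}=2\log Y+\log\frac1{K\alpha}.$$
The probability is therefore at most $\exp\{-c_3N[h(\delta)+h(\alpha')]/4\}$. There are $\exp\{O(N[h(\delta)+h(\alpha')])\}$ choices of the three sets, and $Nh(\alpha')\ge L$. A union bound over sets and types proves the first bound. Omitting the level set proves the second.

Combining the three bounds gives
$$\frac\pi X\lesssim\delta X+\min\Big(X,\frac{h(\delta)}X\Big)+\min\Big(\delta Y,\frac{1+\log_+Y}Y\Big).$$
If either $\alpha$ or $\alpha'$ is fixed, then $X$ and $Y$ run through geometric sequences. Every row sum and column sum of the matrix with entries $\sum_k\mathbf 1_{\rm heavy}\,\delta^{-\theta}\pi/X$ is therefore at most a constant times
$$\sum_k\delta^{-\theta}\big(\delta^{1-\theta}+\delta^{1/2}\log(e/\delta)\big).$$
This is finite because $\theta<1/2$. Schur's test and (S1) bound the heavy sum by $O(\sqrt K)$. ∎

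## S2 Blow-up under weak forcing

We prove Lemma 4. Put $w=|y|$ and $Q=V(y)/w^p$, and let $\Pi$ be the projection orthogonal to $y$. Then $\nabla Q=w^{-p}\Pi\nabla V$. For any homogeneous $V$ of degree $p$, this gives
$$|\dot w-pQw^{p-1}|\le|\rho|,\qquad \dot Q=\frac{|\Pi\nabla V|^2+\rho\cdot\Pi\nabla V}{w^p}\ge-\frac{|\rho|^2}{4w^p}.\tag{S2}$$
Until $w$ reaches any fixed level, $\int|\rho|^2=O(\kappa)$ and $\int|\rho|=O(\sqrt\kappa)$. Comparison with $\dot w=pQ_0w^{p-1}$ proves (a).

Suppose $w$ reaches $4$. Its last passage from $2$ before that time lasts at most $s_c+1$. By the first inequality in (S2), $Q$ exceeds a positive constant at some point of this passage. By the second, $Q\ge2c$ when $w$ first equals $4$, with $c$ depending only on $p$.

Let $\sigma_k$ be the first time that $w=2^k$, for $k\ge2$. We show inductively that, from $\sigma_k$ until $\min(\sigma_{k+1},s_1)$,
$$w\ge2^{k-1},\qquad Q\ge c,\qquad s-\sigma_k\le c_12^{-k(p-2)},\tag{S3}$$
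where $c_1=2^{p+1}/(pc)$. As long as these bounds hold, $\int_0^s|\rho|^2\lesssim\kappa2^{k(p-2)}$. Hence $\int_{\sigma_k}^s|\rho|\lesssim\sqrt\kappa$, and the loss in $Q$ during this stage is $O(\kappa4^{-k})$. These losses are summable, so $Q\ge2c-o(1)$. Moreover,
$$w(s)\ge2^k+pc\,2^{(k-1)(p-1)}(s-\sigma_k)-O(\sqrt\kappa).$$
Thus $w$ reaches $2^{k+1}$ before any bound in (S3) can fail. Each stage contributes $O(2^{k(3-p)})=O(1)$ to $\int w$, which proves (b).

For (c), fix $k$. Until $\sigma_k$, (S2) gives $w\ge1$ and $Q\ge p^{-p/2}-o(1)$. The solution of $\dot w=p^{1-p/2}w^{p-1}$ with $w(0)=\sqrt2$ blows up at $s_c$. By comparison, $\min(\sigma_k,s_1)\le s_c+o(1)$. By (S3), the remaining time is $O(2^{-k(p-2)})$. Let $k\to\infty$. ∎

## S3 Cancellation of the surrounding force

We prove Lemma 5. Let $\mathbb P'$ be the joint law of the signs and the trajectory when $F$ is replaced by $F-\phi$ in (1), including inside $\lambda$. The two drifts differ by
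$$\Big(I-\frac{xx^\top}{\max(|x|^2,N/2)}\Big)\phi,$$
whose norm is at most $|\phi|$.

Stop at $\bar t$, or earlier if either integral in the lemma reaches $u$. Up to that time, $\int|\phi|^2\le4u$. For the event $\mathcal B$ in the lemma, Girsanov's theorem and Cauchy–Schwarz give
$$\mathbb P(\mathcal B)\le e^{u/D}\,\mathbb P'\Big(\int_0^{\bar t}|\phi'|^2\ge u\Big)^{1/2}.$$

A large vertex stays large. Under $\mathbb P'$, an edge of $\mathcal E$ that has at most $\nu$ large vertices at time $t$ has therefore exerted no force up to $t$. Changing its sign does not change the trajectory on $[0,t]$. Given that trajectory, the signs $J$ of all such edges are independent and uniform.

Write $\phi'(t)=WJ$, where the matrix $W$ is determined by the trajectory. Its entries are at most $b^{p-1}/\sqrt K$ in modulus. It has at most $K$ nonzero entries per row, at most $p$ per column, and at most $K|A|$ columns. With $\omega=p\,b^{2p-2}$,
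$$\|W\|_{\rm op}^2\le\omega,\qquad \|W\|_{\rm HS}^2\le\omega|A|.$$
For an independent standard Gaussian vector $\Gamma$,
$$\mathbb E_Je^{|WJ|^2/(4\omega)}=\mathbb E_\Gamma\mathbb E_Je^{\Gamma\cdot WJ/\sqrt{2\omega}}\le\mathbb E_\Gamma e^{|W^\top\Gamma|^2/(4\omega)}\le e^{|A|/2}.$$
Jensen's inequality in time now gives
$$\mathbb P'\Big(\int_0^{\bar t}|\phi'|^2\ge u\Big)\le\exp\Big(\frac{|A|}2-\frac u{4\omega\bar t}\Big).$$
Finally, $\omega\bar t\lesssim L^{4\eta(p-1)-\varepsilon/2}\le L^{-3\varepsilon/10}$. Since $u\ge|A|$, the lemma follows. ∎
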